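# Typical Tensor Rank over Finite Fields and Quantum Learning of Multilinear Forms via Information Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bab Hadiashar, Nayak, and Sinha showed that the entropy of quantum samples gives the right order of sample complexity in the PAC and agnostic models, but not for the Quantum Coupon Collector problem. We show that for multilinear forms under the uniform distribution it gives the exact leading term. This is equivalent to a mixing statement for random tensors, and it determines the typical tensor rank over finite fields.

Fix a finite field $\mathbb F_q$ and an order $d\ge3$, and let $n$ grow. First, we prove that a sum of independent random rank-one tensors in $(\mathbb F_q^n)^{\otimes d}$ has a sharp threshold at $n^{d-1}/d$ terms. Below it, the sum has a unique shortest decomposition with high probability. Above it, the sum is almost uniform. Hence almost all tensors have rank $(1+o(1))\,n^{d-1}/d$, even over $\mathbb F_2$, and every tensor has at most twice this rank. Second, we deduce that $(1+o(1))\frac q{q-1}n^{d-1}/d$ uniform quantum samples are necessary and sufficient to learn a $d$-linear form, with no restriction on running time.

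Finally, by a separate argument, we show that *every* tensor has rank at most $(1+o(1))\,n^{d-1}/d$ over the reals, over algebraically closed fields, and over finite fields that are sufficiently large in terms of $n$ and $d$.

## 1 Introduction

Imagine that we have to identify a function from quantum samples, that is, from superpositions over its graph. Dividing the number of bits that describe the function by the entropy of one sample gives a lower bound on the number of samples. When is this simple ratio the right answer?

Bab Hadiashar, Nayak, and Sinha [8] exhibited two ways in which it can fail. In the PAC and agnostic models, the entropy of $t$ samples can be a logarithmic factor smaller than $t$ times the entropy of one. They computed the spectrum of the average state through the *parity signature* of the sampled indices, and so recovered the optimal bounds of Arunachalam and de Wolf [6]. For the Quantum Coupon Collector problem, they showed that the entropy is close to its maximum well before the unknown set can be identified. In both cases the spectrum is described by a random walk.

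We follow this approach for the class of $d$-linear forms on $\mathbb F_q^n$, under the uniform distribution. For $q=2$, the work of Arunachalam, Bravyi, Dutt, and Yoder [5] on phase states gives the sample complexity $\Theta(n^{d-1})$, up to a constant factor. For this class the parity signature becomes a tensor, and the walk adds a random rank-one tensor at each step:
$$\Sigma_t\;:=\;\sum_{i=1}^t x_i^1\otimes\cdots\otimes x_i^d . \tag{1.1}$$
A step has $dn$ coordinates and a tensor has $n^d$. So the entropy bound can be exact only if the walk mixes in about
$$\tau\;:=\;n^{d-1}/d \tag{1.2}$$
steps. In particular, almost all tensors over $\mathbb F_q$ would have to have the rank predicted by counting parameters.

Over the complex numbers, the asymptotic form of this prediction is a theorem. It is due to Strassen [23] and Lickteig [20] for $d=3$, and to Abo, Ottaviani, and Peterson [3] in general. Generic decompositions are also known to be unique almost up to this rank [11]. These results rest on tangent spaces, and do not give decompositions over a small field. There, the best bounds we know of for $d=3$ go back to Howell [16]. They place both the typical and the maximum rank between about $n^2/3$ and $3n^2/4$ (see also [25]). The uniqueness criterion of Kruskal [18] covers only $O(n)$ terms.

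In this paper, we prove the prediction for every fixed finite field and every fixed $d\ge3$. With high probability, $\Sigma_t$ has a unique shortest decomposition for $t\le(1-o(1))\tau$, and it is almost uniform for $t\ge(1+o(1))\tau$ (Theorem 4.9). Thus almost all $n\times n\times n$ tensors over $\mathbb F_2$ have rank $(1/3+o(1))n^2$, and all of them have rank at most $(2/3+o(1))n^2$ (Corollary 4.10). Returning to learning, we obtain the sample complexity
$$(1+o(1))\;\frac q{q-1}\cdot\frac{n^{d-1}}d , \tag{1.3}$$
and show that subadditivity of entropy is asymptotically tight up to this point (Theorem 4.11). We do not give efficient algorithms for the decompositions or for the learner.

The main tool is a de Finetti theorem for random matrices whose distribution is invariant under column operations (Theorem 3.5). If such a distribution has density at most $2^{O(n)}$, then after deleting $o(n)$ of its $n$ columns it is close to a mixture of uniform distributions on subspaces of small codimension. We apply this to one decomposition of $\Sigma_t$ together with one term of a second decomposition. If the decompositions differ, we obtain a linear rule that replaces one term by several and leaves the distribution of the sum almost unchanged. Repeating the rule erases the information about the term, which forces the sum to be almost uniform. So the walk is always either decodable or close to mixing, and counting locates the threshold.

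Several of the ideas have precedents. Finding a plateau in conditional entropy is the method behind information-theoretic de Finetti theorems [12, 21]. Our proof of Lemma 3.3 adapts the uncertainty argument used for stabilizer testing by Gross, Nezami, and Walter [15]. Theorem 3.5 is related to the structure of non-expanding sets in Grassmann graphs [13, 17], although we do not use those results. Trading a few dimensions for a much smaller error is inspired by the proofs that Reed–Muller codes achieve capacity [1, 22]. The symmetric counterpart of decoding $\Sigma_t$ was studied by Abbe, Shpilka, and Wigderson [2].

We then turn to the maximum rank. Over $\mathbb C$, the best upper bounds we know of are about $n^2/2$ for $d=3$ [7], and about twice the generic rank in general, due to Blekherman and Teitler [9]. We show that for fixed $d\ge3$ the maximum rank is $(1+o(1))\tau$ over $\mathbb R$, over algebraically closed fields, and over finite fields that are large in terms of $n$ and $d$ (Theorem 5.2). The proof constructs a short decomposition of the *zero* tensor at which the summation map has a surjective differential. It uses a stationarity argument due to Blomenhofer and Casarotti [10], who build on Ådlandsvik [4]. For a fixed finite field, we determine the maximum rank only up to a factor of two.

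**Organization of the paper.** Section 2 collects notation and standard facts. The de Finetti theorem is proved in Section 3. Section 4 analyses the walk and derives the consequences for typical rank and for learning. Section 5 treats the maximum rank over large fields. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

**Some notation.** We fix an integer $d\ge3$ and, until Section 5, a finite field $\mathbb F=\mathbb F_q$ with a non-trivial additive character $\chi$. Asymptotic notation refers to $n\to\infty$, and constants may depend on $q$ and $d$ unless they are called universal. Logarithms have base 2. We often use the bound $\binom Nu\ge2^{\min\{u,N-u\}}$.

**Tensors.** A *point* of dimension $n$ is a tuple $x=(x^1,\dots,x^d)$ of row vectors in $\mathbb F^n$. Its *signature* is $\sigma(x):=x^1\otimes\cdots\otimes x^d$. The *rank* of a tensor is the least number of signatures that add up to it.

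We write $\Sigma_t$ for the sum of the signatures of $t$ independent uniform points, and $\mu_t$ for its distribution. The distance of $\mu_t$ from uniform does not increase when we increase $t$ or decrease the dimension.

A non-zero polynomial over $\mathbb F$ of total degree at most $d$, and of degree at most one in each variable, is non-zero on at least a fraction $2^{-d}$ of its inputs.

**Classical information theory.** We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, $\mathrm D$ for relative entropy, and $\|P-Q\|$ for total variation distance. A distribution $P$ has the associated unit vector $|P\rangle:=\sum_z\sqrt{P(z)}\,|z\rangle$. The standard inequalities for Hellinger distance [14] give
$$\|P-Q\|^2\;\le\;\big\||P\rangle-|Q\rangle\big\|_2^2\;\le\;\mathrm D(P\|Q),\qquad \langle P|Q\rangle\;\ge\;1-\|P-Q\| . \tag{2.1}$$

**Quantum information theory.** We write $\mathrm S$ for von Neumann entropy. Suppose $N$ equiprobable pure states have average $\rho$. By the generalised Holevo–Curlander bound [24], no measurement identifies the state with probability greater than $N^{-1/2}\operatorname{Tr}\sqrt\rho$.

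**Quantum learning theory.** We identify a $d$-linear form $f$ with a linear functional on tensors, so that its value at a point $x$ is $f(\sigma(x))$. A *uniform quantum sample* of $f$ is the state
$$|\psi_f\rangle\;:=\;q^{-dn/2}\sum_x|x,f(\sigma(x))\rangle .$$
The learner may measure its samples jointly, and has to output $f$. Distinct forms disagree on at least a fraction $2^{-d}$ of the points. So this task is equivalent to PAC learning under the uniform distribution with error less than $2^{-d-1}$.

## 3 A de Finetti theorem for linear symmetry

In this section, we describe the distributions on matrices that have bounded density and are invariant under column operations.

Let $E=E_1\oplus\cdots\oplus E_d$, where each $E_\ell$ is a coordinate space over $\mathbb F$. A subspace $V\subseteq E$ is *split* if it is the sum of its components $V_\ell:=V\cap E_\ell$. In this case $V^\perp$ is also split.

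We view $z\in E^j$ as a matrix with $j$ columns and $d$ blocks of rows. We write $z_{\le i}$ for its first $i$ columns, and $[z]$ for the smallest split subspace containing all its columns. The group $G_j:=\mathrm{GL}_j(\mathbb F)^d$ acts on $E^j$ by right multiplication, block by block. A distribution $P$ on $E^j$ is *invariant* if this action preserves it. Its marginal on the first $i$ columns is denoted by $P_i$.

For a split subspace $V$, let $U_V^j$ be the uniform distribution on $V^j$, and let $|V\rangle$ be the uniform superposition over $V$. A distribution is *$r$-linear* if it is a mixture of distributions $U_V^j$ with $V$ split and of codimension at most $r$.

We begin with a spectral gap.

**Lemma 3.1.** *Let $V$ be split, and let $\Pi$ be the orthogonal projection that averages over $G_{j+h}$. If $|\gamma\rangle\in\mathbb C^{E^j}$ is orthogonal to $|V\rangle^{\otimes j}$, then*
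$$\big\|\Pi\big(|\gamma\rangle|V\rangle^{\otimes h}\big)\big\|_2^2\;\le\;q^{-h}\|\gamma\|_2^2 .$$

**Proof:** Choose a basis of each $E_\ell$ that extends a basis of $V_\ell$. Apply the Fourier transform to all entries in the rows belonging to $V$. This maps $|V\rangle$ to $|0\rangle$. An element $g$ of the group still permutes the basis vectors, since it multiplies each row in block $\ell$ either by $g_\ell$ or by its inverse transpose.

Our vector is now supported on non-zero matrices whose last $h$ columns vanish. A random group element maps a non-zero row to a uniform non-zero row. So such matrices form at most a fraction $q^{-h}$ of any orbit. Since $\Pi$ averages over each orbit, the Cauchy–Schwarz inequality gives the claim. ∎

For $\varphi:E^j\to[0,1]$, let $\varphi(V)$ be its mean under $U_V^j$. Define its *lift* to $E^{j+h}$ by
$$\varphi^\uparrow(z):=\mathbb E_{g\in G_{j+h}}\,\varphi\big((zg)_{\le j}\big).$$
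If $P$ is invariant, then $\mathbb E_P\varphi^\uparrow=\mathbb E_{P_j}\varphi$.

**Corollary 3.2.** *For every split $V$, the mean of $|\varphi^\uparrow-\varphi(V)|$ under $U_V^{j+h}$ is at most $2^{-h/2}$.*

**Proof:** Apply Lemma 3.1 to $|V|^{-j/2}\sum_{z\in V^j}(\varphi(z)-\varphi(V))|z\rangle$. It shows that the variance of $\varphi^\uparrow$ is at most $q^{-h}$. ∎

For $\lambda\in\mathbb F^d$ and $v\in E$, let $\lambda v$ be obtained by scaling block $\ell$ of $v$ by $\lambda_\ell$. Define the unitary operator $C_\lambda$ by $C_\lambda|v,v'\rangle:=|v,v'+\lambda v\rangle$. The next lemma is proved in Appendix A.

**Lemma 3.3.** *Let $p$ be a distribution on $E$, and let $\delta:=1-\mathbb E_\lambda\,\langle p|^{\otimes2}C_\lambda|p\rangle^{\otimes2}$. There is a split subspace $V$ with $\||p\rangle-|V\rangle\|_2^2\le40\delta$.*

We first prove the theorem with constant error.

**Lemma 3.4.** *There is a universal constant $c_0$ with the following property. Let $P$ be an invariant distribution on $E^n$ with $\mathrm H(P)\ge n\log|E|-K$. Let $k$ be a positive integer with $c_0\sqrt K\le k\le\min\{K,n/3\}$. Then $P_{n-2k}$ is within distance $1/4$ of a $(c_0K/k)$-linear distribution.*

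**Proof:** All implied constants in this proof are universal. Let $Z_1,\dots,Z_n$ be the columns, and put $\delta_i:=\log|E|-\mathrm H(Z_i\mid Z_{<i})$. These numbers are non-negative and sum to at most $K$. They are non-decreasing, as the columns are exchangeable. Hence $\delta_{n-k+1}\le K/k$. By telescoping, there is a $j$ with $n-2k\le j<n-k$ such that
$$\eta\;:=\;\delta_{j+2}-\delta_{j+1}\;=\;\mathrm I(Z_{j+1}:Z_{j+2}\mid Z_{\le j})\;\le\;K/k^2\;\le\;c_0^{-2}.$$

Let $p_u$ be the distribution of $Z_{j+1}$ given $Z_{\le j}=u$, and set
$$|\Phi\rangle:=\sum_u\sqrt{P_j(u)}\,|u\rangle|p_u\rangle|p_u\rangle .$$
By Eq. (2.1), $\||\Phi\rangle-|P_{j+2}\rangle\|_2^2\le\eta$. Applied to the last two columns, $C_\lambda$ is an element of $G_{j+2}$, so it fixes $|P_{j+2}\rangle$. Thus $1-\langle\Phi|C_\lambda|\Phi\rangle\le2\eta$. Lemma 3.3 gives split subspaces $V_u$ with
$$\mathbb E_u\big\||p_u\rangle-|V_u\rangle\big\|_2^2\;\le\;80\eta . \tag{3.1}$$

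Next we show that these subspaces are almost invariant. For $z\in E^{j+1}$, write $V_z:=V_{z_{\le j}}$. By Eq. (3.1), the vector
$$|\Theta\rangle:=\sum_z\sqrt{P_{j+1}(z)}\,|z\rangle|V_z\rangle$$
is within $O(\sqrt\eta)$ of $|P_{j+2}\rangle$. Every $g\in G_{j+1}$ fixes the latter, and so moves $|\Theta\rangle$ by $O(\sqrt\eta)$. Since $P_{j+1}$ is invariant, this means that $\mathbb E_z\||V_z\rangle-|V_{zg}\rangle\|_2^2=O(\eta)$. The states of distinct subspaces have overlap at most $2^{-1/2}$. Therefore
$$\Pr_z[V_z\ne V_{zg}]\;=\;O(\eta)\qquad\text{for all }g\in G_{j+1}. \tag{3.2}$$

For each split $V$, define
$$|\theta_V\rangle:=\sum_{z:\,V_z=V}\sqrt{P_{j+1}(z)}\,|z\rangle,\qquad|\gamma_V\rangle:=\sum_{u:\,V_u=V}\sqrt{P_j(u)}\,|u\rangle .$$
The sum $\sum_V\|\theta_V-g\theta_V\|_2^2$ is twice the probability in Eq. (3.2). So $\sum_V\|(\mathbb I-\Pi)\theta_V\|_2^2=O(\eta)$, where $\Pi$ averages over $G_{j+1}$. By Eq. (3.1), the same bound holds with $|\gamma_V\rangle|V\rangle$ in place of $|\theta_V\rangle$.

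Let $\gamma_V^\perp$ be the component of $\gamma_V$ orthogonal to $|V\rangle^{\otimes j}$. Lemma 3.1 with $h=1$ now gives $\sum_V\|\gamma_V^\perp\|_2^2=O(\eta)$. Put $\pi_V:=\|\gamma_V\|_2^2$. As all amplitudes are non-negative,
$$\big\||\gamma_V\rangle-\sqrt{\pi_V}\,|V\rangle^{\otimes j}\big\|_2^2\;\le\;2\|\gamma_V^\perp\|_2^2 .$$
Applying Eq. (2.1) to the joint distribution of $(V_u,u)$, we see that $P_j$ is within $O(\sqrt\eta)$ of $\sum_V\pi_VU_V^j$.

It remains to bound the codimension. By Eq. (3.1), $p_u(V_u)\ge1/2$ except with probability $160\eta$. When this holds,
$$\log|E|-\mathrm H(p_u)\;\ge\;\tfrac12\operatorname{codim}V_u-1 .$$
The left side is always non-negative, and has mean $\delta_{j+1}\le K/k$. By the Markov inequality, the codimension exceeds $c_0K/k$ with probability at most $160\eta+4/c_0$. Replace those subspaces by $E$, keep the first $n-2k$ columns, and take $c_0$ large enough. ∎

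Deleting more columns makes the error exponentially small. Neither the error nor the codimension below depends on the dimension of $E$.

**Theorem 3.5.** *Let $P$ be an invariant distribution on $E^n$ with $P(z)\le2^K|E|^{-n}$ for all $z$. Let $k$ be an integer with $\max\{d,c_0\sqrt{2K}\}\le k\le\min\{K,n\}/30$. Then $P_{n-25k}$ is within distance $2^{-10k}$ of an $r$-linear distribution, where $r:=2c_0K/k$.*

**Proof:** Multiplying the blocks of $z\in E^n$ by independent uniform $n\times i$ matrices gives a sample of $U_{[z]}^i$. All these matrices have full column rank except with probability $dq^{i-n}$. So every invariant $Q$ on $E^n$ satisfies
$$\big\|Q_i-\mathbb E_{z\sim Q}\,U_{[z]}^i\big\|\;\le\;d\,2^{i-n}. \tag{3.3}$$

Put $j:=n-25k$ and $\epsilon:=2^{-10k}$, and suppose the theorem fails. The $r$-linear distributions form a compact convex set. By the minimax theorem, there is a $\varphi:E^j\to[0,1]$ with $\mathbb E_{P_j}\varphi\ge\theta+\epsilon$, where $\theta$ is the maximum of $\varphi(V)$ over split $V$ of codimension at most $r$.

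By Eq. (3.3), the invariant set $\mathcal B:=\{z:\varphi([z])\ge\theta+\epsilon/2\}$ has probability at least $\epsilon/4$. Let $Q$ be $P$ conditioned on $\mathcal B$. Then $Q(z)\le2^{2K}|E|^{-n}$. By Lemma 3.4, $Q_{n-2k}$ is within $1/4$ of an $r$-linear distribution.

Lift $\varphi$ to $E^{n-2k}$, so that $h=23k$, and consider the event $\varphi^\uparrow\ge\theta+\epsilon/4$. By Corollary 3.2, it has probability at most $4\cdot2^{-h/2}/\epsilon<1/5$ under every $r$-linear distribution. By the same corollary, it has probability at least $4/5$ under $U_{[z]}^{n-2k}$ for each $z\in\mathcal B$. By Eq. (3.3), it then has probability at least $3/4$ under $Q_{n-2k}$. This is a contradiction. ∎

## 4 Sums of random rank-one tensors

In this section, we locate the threshold of the walk $\Sigma_t$. Throughout, $n$ is sufficiently large, and
$$k:=\lceil n^{7/8}\rceil,\qquad m:=n-45k,\qquad w:=\lfloor k/\log^2n\rfloor .$$

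### 4.1 Technical preparations

Take $E_\ell:=\mathbb F^{\{0,1,\dots,t\}}$ for each $\ell$. An element of $E^j$ is then a list $(y,x_1,\dots,x_t)$ of points of dimension $j$. We call a vector $a\in E$ a *relation*. The list satisfies it if
$$\sum_\ell\Big(a_0^\ell y^\ell+\sum_ia_i^\ell x_i^\ell\Big)=0 .$$
The *support* of $a$ is the set of $i\in[t]$ such that $a_i^\ell\ne0$ for some $\ell$. Its *weight* is the size of the support; the index $0$ is not counted. A relation is *internal* if it does not involve $y$.

For a subspace $A$, let $A^\circ$ be its subspace of internal relations, and let $S(A)$ be the union of the supports of its elements.

A *gadget* of length $t$ is a random split subspace $A\subseteq E$. It defines the distribution $P_A^j:=\mathbb E_A\,U_{A^\perp}^j$ on lists. We use two properties of gadgets.

- The gadget is *$\epsilon$-faithful* in dimension $j$ if, under $P_A^j$, the pair $(y,\sum_i\sigma(x_i))$ is within distance $\epsilon$ of $(y,\sigma(y)+\Sigma_{t-1})$. In the second pair, $y$ is uniform and independent of $\Sigma_{t-1}$.
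- The gadget is *regular* if it never contains a non-zero relation involving only one of the $t+1$ points. Each point is then uniform given $A$.

The dimension is $m$ when we do not mention it.

To *substitute* a regular gadget for a point $x$, we draw $A$, and draw $x_1,\dots,x_t$ uniformly subject to $(x,x_1,\dots,x_t)$ satisfying $A$. We then replace $x$ by the points $x_i$ with $i\in S(A)$.

For a list $\mathcal X$ of at most $T$ points, let $\Sigma^T(\mathcal X)$ be the sum of the signatures after padding the list to length $T$ with independent uniform points.

**Lemma 4.1.** *Let $\mathcal X$ be a random list of at most $T-t$ points, jointly distributed with a random variable $Y$. Let $x$ be an entry of $\mathcal X$ that is uniformly distributed. Substituting a regular $\epsilon$-faithful gadget of length $t$ for $x$ changes the distribution of $(Y,\Sigma^T(\mathcal X))$ by at most $\epsilon$.*

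**Proof:** Condition on $Y$ and $\mathcal X$. Before the substitution, group $x$ with $t-1$ padding points. After it, group the new points with $t-|S(A)|$ padding points. The rest of the sum has the same distribution in both cases, and is independent of the group.

The sums of the two groups have the two distributions in the definition of faithfulness, conditioned on $y=x$. Their distance, averaged over a uniform $x$, is at most $\epsilon$. ∎

Faithfulness survives conditioning, at the cost of some dimensions.

**Lemma 4.2.** *Suppose a gadget is $\epsilon$-faithful in dimension $j+h$, and condition $A$ on an event of probability $\beta$. The resulting gadget is $(\epsilon+2^{-h/2})/\beta$-faithful in dimension $j$.*

**Proof:** The target distribution arises from the split subspace $V$ defined by $y=x_1$. Let $\varphi:E^j\to[0,1]$ depend only on $(y,\sum_i\sigma(x_i))$. Its lift depends only on the same pair in dimension $j+h$.

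By Corollary 3.2 and faithfulness, the mean of $|\varphi^\uparrow-\varphi(V)|$ under $P_A^{j+h}$ is at most $\epsilon+2^{-h/2}$. Conditioning increases this mean by a factor of at most $1/\beta$. The conditioned distribution is invariant, so $\varphi$ and $\varphi^\uparrow$ have the same mean under it. ∎

The next lemma lets us erase relations that are hard to guess.

**Lemma 4.3.** *Let $A^-\subseteq A$ be jointly distributed split subspaces, and let $A'$ be an independent copy of $A$. Then*
$$\|P_A^m-P_{A^-}^m\|^2\;\le\;\mathbb E\Big[\,|A\cap A'|^m\;\mathbf 1(A\cap A'\not\subseteq A^-)\Big].$$

**Proof:** For fixed $A$, the density of $U_{A^\perp}^m$ relative to the uniform distribution has Fourier coefficient $1$ on $A^m$, and $0$ elsewhere. By the Cauchy–Schwarz inequality and the Parseval identity, the left side is at most $\sum_{\xi\in E^m}\Pr[\xi\in A^m\setminus(A^-)^m]^2$. This is at most the expected size of $(A\cap A')^m\setminus(A^-)^m$. ∎

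Finally, we give two criteria for mixing.

**Lemma 4.4.** *In dimension $m$, either of the following implies that $\mu_T$ is within $2^{-k}$ of uniform.*

1. *There is a random tensor $\Delta$ such that translation by $\Delta$ moves $\mu_T$ by at most $2^{-3k}$ on average, and $\Pr[f(\Delta)\ne0]\ge2^{-d}$ for every non-zero linear functional $f$.*
2. *For some fixed $\ell$, there is a $2^{-4k}$-faithful gadget of length $T$ whose relations never involve $y^\ell$.*

**Proof:** For the first part, take $L:=n^{d+1}$ independent copies $\Delta_i$ of $\Delta$. They span all tensors except with probability $q^{n^d}(1-2^{-d})^L\le2^{-n}$. So for independent uniform scalars $\lambda_i$, the sum $\sum_i\lambda_i\Delta_i$ is within $2^{-n}$ of uniform. As $\mu_T$ is invariant under non-zero scalars, adding this sum moves it by at most $L2^{-3k}$.

For the second part, obtain $\tilde y$ from $y$ by resampling $y^\ell$. Under the gadget, exchanging $y$ and $\tilde y$ preserves their joint distribution with $\sum_i\sigma(x_i)$. By faithfulness, translation by $\Delta:=\sigma(y)-\sigma(\tilde y)$ moves $\mu_{T-1}$ by at most $2\cdot2^{-4k}$ on average. This $\Delta$ is the signature of a uniform point, so the first part applies. ∎

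### 4.2 Unique decomposition or mixing

We say that $\Sigma_t$ *decomposes uniquely* if it has rank $t$ and its summands are, up to order, the only $t$ signatures with this sum.

**Theorem 4.5.** *For $1\le t\le n^d$, at least one of the following holds.*

1. *In dimension $n$, the sum $\Sigma_t$ decomposes uniquely with probability at least $1-2^{-k}$.*
2. *In dimension $m$, the distribution $\mu_T$ is within $2^{-k}$ of uniform, where $T:=t+nk$.*

**Proof:** Let $X=(x_1,\dots,x_t)$ be a uniform list of points of dimension $n$. Let $X'$ be uniform among the lists with the same sum as $X$. Then $X'$ is itself uniform. Let $y$ be its first point, and put
$$\beta:=\Pr\big[\sigma(y)\notin\{\sigma(x_1),\dots,\sigma(x_t)\}\big].$$

Suppose first that $\beta\le2^{-2k}$. The signatures in a uniform list are distinct and non-zero, except with probability $t^2dq^{-n}$. By symmetry and the union bound, $X$ and $X'$ have the same multiset of signatures except with probability $t\beta+t^2dq^{-n}$. So with probability at least $1-2^{-k}$, the signatures of $X$ are distinct and non-zero, and are shared by more than half of the lists with the same sum.

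Exactly $t!\,(q-1)^{(d-1)t}$ lists have these signatures. Any shortest decomposition of the sum consists of $t_0\le t$ distinct non-zero signatures. After padding with zeros, it accounts for at least
$$\frac{t!}{(t-t_0)!}\,(q-1)^{(d-1)t_0}\,q^{(d-1)n(t-t_0)}\;\ge\;t!\,(q-1)^{(d-1)t}$$
lists. It must therefore be the decomposition given by $X$, and the first alternative holds.

Now suppose that $\beta>2^{-2k}$. We begin by extracting a gadget.

**Lemma 4.6.** *There is a regular $2^{-6k}$-faithful gadget $A$ of length $t$, with $\dim A\le r$ for an integer $r=O(n^{1/8})$, such that*
$$\mathbb E\Big[\,|A^\circ\cap C|^{m+k}\;\mathbf 1(A^\circ\cap C\ne0)\Big]\;\le\;2^{-14k} \tag{4.1}$$
*for every subspace $C$ of dimension at most $k$. Moreover, it has one of the following two types.*

- *Short: there are fixed non-zero vectors $a^1,\dots,a^d\in\mathbb F^t$ of weight less than $w$ such that $A$ always contains the relations $y^\ell=\sum_ia_i^\ell x_i^\ell$. There is no $i$ for which these relations force $\sigma(y)=\sigma(x_i)$.*
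- *Long: for some fixed $\ell$, every non-zero relation in $A_\ell$ has weight at least $w$.*

**Proof:** The distribution of $Z:=(y,X)$ is invariant. Since $X$ is uniform, it satisfies the hypothesis of Theorem 3.5 with $K=dn\log q$. Put $j:=n-25k$ and $\epsilon:=2^{-10k}$. We obtain a gadget $A$ of dimension $O(n/k)$, and a sample $\tilde Z$ from $U_{A^\perp}^j$, coupled so that $\Pr[\tilde Z\ne Z_{\le j}]\le\epsilon$. Since $X$ and $X'$ have the same sum, this gadget is $\epsilon$-faithful in dimension $j$.

Call a value of $A$ *good* if $\Pr[\tilde Z=Z_{\le j}\mid A]\ge1/2$. This fails with probability at most $2\epsilon$. Let $B$ be a subspace whose relations are all internal, or all involve only $y$. Since $X$ and $y$ are each uniform,
$$\Pr[A\text{ is good and }B\subseteq A]\;\le\;2\Pr[Z_{\le j}\text{ satisfies }B]\;=\;2|B|^{-j}. \tag{4.2}$$

Call a value of $A$ *trivial* if, for some $i$, it forces $\sigma(y)=\sigma(x_i)$. If we apply a random element of $G_n$ to a non-zero tensor and truncate to dimension $j$, the result vanishes with probability at most $dq^{-j}$. To see this, treat one factor at a time and follow a non-zero fibre in that direction. By invariance of $Z$, it follows that $A$ is trivial with probability at most $1-\beta+tdq^{-j}+\epsilon$.

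There are $2^{o(k)}$ relations of weight less than $w$. By Eq. (4.2), with probability at least $\beta/2$ all of the following hold:

- $A$ is good and non-trivial;
- $A$ has no non-zero internal relation of weight less than $w$;
- $A$ has no non-zero relation involving only $y$.

Such a subspace is regular. Either it is long for one of the $d$ values of $\ell$, or it is short for one of $2^{o(k)}$ tuples $(a^1,\dots,a^d)$. One of these events has probability at least $2^{-3k}$, and we condition on it. Lemma 4.2 with $h=20k$ gives the claimed faithfulness.

Finally, $C$ has at most $q^{kb}$ subspaces of dimension $b$. By Eq. (4.2), the left side of Eq. (4.1) is at most
$$2^{3k+1}\sum_{b\ge1}q^{(2k+m-j)b}\;=\;2^{3k+1}\sum_{b\ge1}q^{-18kb}\;\le\;2^{-14k}. \qquad∎$$

**Lemma 4.7.** *If the gadget is short, then $\mu_T$ is within $2^{-k}$ of uniform.*

**Proof:** Let $A^*$ be the span of the $d$ fixed relations, so that $A=A^*\oplus A^\circ$. By Lemma 4.3 and Eq. (4.1), $P_{A^\circ}^m$ is within $2^{-7k}$ of uniform. The relations in $A^*$ just define $y$ as a fixed function of the other points. So $A^*$ is a deterministic, regular, $2^{-5k}$-faithful gadget. There are three cases.

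*Case 1: some $a^\ell$ has weight at least two.* Start with the list $(y)$, where $y$ is uniform, and substitute $A^*$ repeatedly. At every stage the list consists of independent uniform points. Each factor of $y$ is a fixed linear combination of the corresponding factors in the list.

Always substitute for a point that occurs in the expression for $y^\ell$. The weight of that expression then increases. After $W:=\lceil n\log n\rceil$ steps it is at least $W$, while the list has at most $1+Wdw=o(nk)$ points.

Pad the list to length $T$ and permute it uniformly. By Lemma 4.1, this gives a $W2^{-5k}$-faithful gadget spanned by $d$ relations. In two independent copies, the relations for $y^\ell$ have the same support with probability at most $2^{-W}$. By Lemma 4.3, erasing this relation changes the distribution by at most $(q^{dm}2^{-W})^{1/2}\le2^{-n}$. The second part of Lemma 4.4 applies.

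*Case 2: all the $a^\ell$ are supported on the same single index $i$.* Then $\sigma(x_i)=\lambda\sigma(y)$ for a fixed $\lambda\ne1$. By faithfulness, the first part of Lemma 4.4 applies to $\mu_{t-1}$ with $\Delta=(\lambda-1)\sigma(y)$.

*Case 3: all the $a^\ell$ have weight one, and their supports are not all equal.* Let $J\subsetneq[d]$ consist of those $\ell$ for which $a^\ell$ has the same support as $a^1$. Take independent uniform points $y,y'$ and substitute $A^*$ for both. Exchanging the factors in $J$ between $y$ and $y'$ merely exchanges the distributions of two of the new points. So it does not affect the distribution of the resulting sum.

Write $\sigma(y)=u\otimes v$ and $\sigma(y')=u'\otimes v'$, where $u$ and $u'$ collect the factors in $J$. The exchange alters $\sigma(y)+\sigma(y')$ by
$$\Delta:=(u-u')\otimes(v-v').$$
By Lemma 4.1 with $Y=(y,y')$, translation by $\Delta$ moves $\mu_{T-2}$ by at most $4\cdot2^{-5k}$ on average. For $f\ne0$, the polynomial $f(\Delta)$ is non-zero, as we see by setting $y'=0$. It has degree $d$, and degree at most one in each variable. The first part of Lemma 4.4 applies. ∎

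**Lemma 4.8.** *If the gadget is long, then $\mu_T$ is within $2^{-k}$ of uniform.*

**Proof:** We first make the support of the gadget small, then compose the gadget with itself, and finally erase the relations involving $y^\ell$.

*Trimming.* Let $W:=\lceil rn\log n\rceil$, and fix a value of $A$. Start with $S=\emptyset$. As long as some relation in $A$ has between $1$ and $W-1$ indices of its support outside $S$, add those indices to $S$. Let $A^-$ consist of the relations in $A$ supported within $S$. Its dimension grows at each step, so in the end $|S|\le s:=rW$.

Increase the length to $t_1:=t+W$ by adding unused indices, and permute the indices outside $S$ uniformly. Neither operation harms faithfulness. Outside $S$, a relation in $A\setminus A^-$ has at least $W$ indices in its support and at least $W$ indices not in it. By Lemma 4.3, replacing $A$ by $A^-$ changes the distribution by at most $(q^{rm+2r}2^{-W})^{1/2}\le2^{-n}$.

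So we may assume that the gadget has length $t_1$, is $2^{-5k}$-faithful, and has support of size at most $s$. The other properties in Lemma 4.6 pass to split subspaces.

*Composition.* Put $M:=\lceil n^{2/5}\rceil$ and $R:=(Mr+1)r$. We have
$$Mr<w,\qquad 2R\le k,\qquad (Mr+1)s=O(n^{71/40}\log n)=o(nk).$$
Substitute the gadget for a uniform point $y$, and let $A$ be the subspace drawn. Choose a set $I\subseteq S(A)$ of size at most $Mr$ that meets the support of each non-zero relation in $A_\ell$ in at least $M$ indices. To do so, repeat the following $M$ times: pick at most $r$ new indices such that restriction to them is injective on $A_\ell$. This is possible because fewer than $w$ indices have been used.

For each $p\in I$, substitute an independent copy $A^{(p)}$ of the gadget for $x_p$. Place the resulting points at uniformly random distinct positions in $[T]$, and pad with uniform points.

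Given the subspaces and the positions, $y$ and these $T$ points are uniform subject to a split subspace $\mathcal A$ of relations. By Lemma 4.1, the gadget $\mathcal A$ is $(Mr+1)2^{-5k}$-faithful. Its elements are those sums
$$b+\sum_{p\in I}a^{(p)},\qquad b\in A,\quad a^{(p)}\in A^{(p)},$$
in which all the removed points $x_p$ cancel. In particular, $\dim\mathcal A\le R$.

The sums with $b=0$ form a subspace $\mathcal B=\bigoplus_pB_p$, where $B_p$ is the placed copy of $(A^{(p)})^\circ$. It has codimension at most $r$ in $\mathcal A$. A relation in $\mathcal A_\ell\setminus\mathcal B_\ell$ has $b\ne0$, so at least $M$ of its terms $a^{(p)}$ are non-zero. Its weight is therefore between $Mw$ and $T/2$.

*Erasing.* Let $\mathcal A^-$ be $\mathcal A$ with its component $\mathcal A_\ell$ replaced by $\mathcal B_\ell$. No relation in $\mathcal A^-$ involves $y^\ell$. To apply Lemma 4.3, fix a split subspace $C$ of dimension at most $R$. Let $\mathcal E$ be the event $\mathcal A\cap C\not\subseteq\mathcal A^-$. It requires $C$ to contain an element of $\mathcal A_\ell\setminus\mathcal B_\ell$. As the positions are uniform,
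$$\Pr[\mathcal E]\;\le\;q^{2R}\,2^{-Mw}.$$

We also claim that $\mathbb E\,|\mathcal B\cap C|^{m+k}\le2$. Generate the positions as follows. First place the points indexed by $S(A)\setminus I$. Then, for each $p\in I$ in turn, choose a uniform injection from $[t_1]$ to the unoccupied positions, draw $A^{(p)}$, and occupy the image of its support. This gives the required distribution, and $A^{(p)}$ is independent of its injection and of the past.

Comparing dimensions, we have
$$|\mathcal B\cap C|\;\le\;\prod_{p\in I}\Big|B_p\cap\Big(C+\sum_{p'<p}B_{p'}\Big)\Big| .$$
The space in parentheses has dimension at most $2R\le k$. By Eq. (4.1), the $(m+k)$-th power of each factor has conditional mean at most $1+2^{-14k}$. This proves the claim.

Now $|\mathcal A\cap C|\le q^r|\mathcal B\cap C|$, so the Hölder inequality gives
$$\mathbb E\big[\,|\mathcal A\cap C|^m\,\mathbf 1_{\mathcal E}\big]\;\le\;2q^{rm}\Pr[\mathcal E]^{k/(m+k)}\;\le\;2q^{rm+2R}\,2^{-Mwk/n}.$$
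Here $rm+2R=O(n^{9/8})$, whereas $Mwk/n=\Omega(n^{23/20}/\log^2n)$. So the bound is at most $2^{-n}$. By Lemma 4.3, the gadget $\mathcal A^-$ is $2^{-4k}$-faithful, and the second part of Lemma 4.4 applies. ∎

Lemmas 4.6–4.8 give the second alternative of Theorem 4.5 when $\beta>2^{-2k}$. This completes its proof. ∎

### 4.3 Rank of a typical tensor

Each alternative in Theorem 4.5 is excluded by counting on one side of $\tau=n^{d-1}/d$. Here we need $d\ge3$, so that the $nk$ additional steps are negligible compared with $\tau$.

**Theorem 4.9.** *Fix $q$ and $d\ge3$. There is a constant $c$ such that the following hold in dimension $n$, for all sufficiently large $n$, with $\gamma:=cn^{-1/8}$ and $k:=\lceil n^{7/8}\rceil$.*

1. *If $1\le t\le(1-\gamma)\tau$, then $\Sigma_t$ decomposes uniquely with probability at least $1-2^{-k}$.*
2. *If $t\ge(1+\gamma)\tau$, then $\mu_t$ is within $2^{-k}$ of uniform.*

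**Proof:** The second alternative in Theorem 4.5 requires $q^{dm(t+nk)}\ge q^{m^d}/2$. Since $m=n-45k$ and $nk=O(\tau k/n)$, this forces $t\ge(1-O(k/n))\tau$. The first part follows.

Under the first alternative, with probability at least $1/2$ the sum takes a value whose probability is exactly $t!\,(q-1)^{(d-1)t}q^{-dnt}$. There are only $q^{n^d}$ values. So that alternative requires
$$t\;\le\;\big(1+O(\tfrac{\log n}n)\big)\tau . \tag{4.3}$$
Apply Theorem 4.5 in dimension $n':=n+100k$, with $t':=\lceil(1+k/n)(n')^{d-1}/d\rceil$. The corresponding parameter $k'$ lies between $k$ and $2k$. Eq. (4.3) fails for $(n',t')$. So $\mu_{t'+n'k'}$ is within $2^{-k}$ of uniform in dimension $n'-45k'\ge n$. Since $t'+n'k'=(1+O(k/n))\tau$, the second part follows. ∎

**Corollary 4.10.** *Under the same hypotheses, all but a fraction $2^{1-k}$ of the tensors in $(\mathbb F_q^n)^{\otimes d}$ have rank between $\tau-1$ and $\lceil(1+\gamma)\tau\rceil$. Every tensor has rank at most $2\lceil(1+\gamma)\tau\rceil$.*

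**Proof:** At most $q^{dnt}$ tensors have rank at most $t$, which gives the lower bound. The upper bound for almost all tensors is the second part of Theorem 4.9. Finally, if a set contains more than half of a finite abelian group, then every element is a sum of two of its members. ∎

### 4.4 Sample complexity of learning multilinear forms

Let $\rho_t$ be the average of $|\psi_f\rangle\langle\psi_f|^{\otimes t}$ over all $d$-linear forms $f$, and put $\tau^*:=\frac q{q-1}\tau$.

**Theorem 4.11.** *Under the hypotheses of Theorem 4.9, the following hold.*

1. *If $t\ge(1+2\gamma)\tau^*$, some measurement of $t$ uniform quantum samples identifies every $f$ with probability at least $1-3\cdot2^{-k}$.*
2. *If $t\le(1-2\gamma)\tau^*$, every measurement identifies a uniformly random $f$ with probability at most $2^{-k}$.*
3. *Uniformly in $t\ge1$, we have $\mathrm S(\rho_t)=(1-o(1))\min\{t\,\mathrm S(\rho_1),\;n^d\log q\}$.*

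**Proof:** As in [8], apply the Fourier transform to the label registers. The amplitude of $|x_1,\lambda_1,\dots,x_t,\lambda_t\rangle$ becomes proportional to $\chi(f(\Gamma))$, where $\Gamma:=\sum_i\lambda_i\sigma(x_i)$.

Let $\nu_t$ be the distribution of $\Gamma$ for uniform $x_i$ and $\lambda_i$. Let $|e_\Gamma\rangle$ be the uniform superposition over the strings that give $\Gamma$. If there are none, let it be a new orthonormal vector in an enlarged space. The transformed state is
$$\sum_\Gamma\sqrt{\nu_t(\Gamma)}\;\chi(f(\Gamma))\,|e_\Gamma\rangle .$$
So the spectrum of $\rho_t$ is $\nu_t$. Moreover, $\nu_t$ is the distribution of $\Sigma_B$, where $B$ is binomial with parameters $t$ and $1-1/q$.

Put $\alpha:=q^{-n^d/2}\sum_\Gamma\sqrt{\nu_t(\Gamma)}$. The vectors $q^{-n^d/2}\sum_\Gamma\chi(f(\Gamma))|e_\Gamma\rangle$ are orthonormal, and measuring them identifies each $f$ with probability $\alpha^2$. By the Holevo–Curlander bound, no measurement has average success probability above $\alpha$.

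In the first part, the Chernoff bound gives $B\ge(1+\gamma)\tau$ except with probability $\exp(-\Omega(n^{7/4}))$. Theorem 4.9 and Eq. (2.1) then give $\alpha^2\ge1-3\cdot2^{-k}$.

In the second part, $B\le(1-\gamma)\tau$ except with probability $\exp(-\Omega(n^{7/4}))$. Tensors of at most this rank have density at most $q^{-\gamma n^d}$. Apply the Cauchy–Schwarz inequality on this set and on its complement. We get $\alpha\le q^{-\gamma n^d/2}+\exp(-\Omega(n^{7/4}))\le2^{-k}$.

In the third part, the upper bound follows from subadditivity and the number of tensors. The increment $\mathrm H(\nu_t)-\mathrm H(\nu_{t-1})$ is the mutual information between $\Gamma$ and its first summand. It is non-increasing in $t$, by data processing. Thus $\mathrm S(\rho_t)$ is non-decreasing and concave in $t$. At $t=\lceil(1+2\gamma)\tau^*\rceil$ it equals $(1-o(1))n^d\log q$, since $\nu_t$ is close to uniform. Also,
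$$\mathrm S(\rho_1)\;\le\;1+(1-1/q)\,dn\log q\;=\;(1+o(1))\,\frac{n^d\log q}{\tau^*}.$$
The lower bound follows by concavity. ∎

## 5 Maximum rank over large fields

In this section, we remove the factor of two from Corollary 4.10 when the field is large. We use the following form of the stationarity argument of [4, 10]. Appendix B contains a proof that is valid in every characteristic.

**Lemma 5.1.** *Let $\mathbb K$ be algebraically closed, and let $W\subseteq(\mathbb K^n)^{\otimes d}$ be a subspace of dimension $\omega\ge1$. For $N:=\lfloor n^d/\omega\rfloor+\omega$, there are $g_1,\dots,g_N\in\mathrm{GL}_n(\mathbb K)^d$ with $g_1W+\dots+g_NW=(\mathbb K^n)^{\otimes d}$.*

**Theorem 5.2.** *Fix $d\ge3$. Let $\mathbb K$ be $\mathbb R$, an algebraically closed field, or a finite field that is sufficiently large in terms of $n$ and $d$. Every tensor in $(\mathbb K^n)^{\otimes d}$ has rank at most $(1+O(n^{-1/5}))\,n^{d-1}/d$ over $\mathbb K$. The implied constant depends only on $d$.*

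Counting parameters shows that the leading term is optimal.

**Proof:** We first construct a small decomposition of zero. Put $h:=\lceil n^{1/5}\rceil$. Let $u_1,\dots,u_h,v_1,\dots,v_h$ be the first $2h$ standard basis vectors, and let $V$ be the span of the others. Put $b_i:=u_i$ for $i<h$, and $b_h:=-\sum_{i<h}u_i$. For $i,j\in[h]$, define the point
$$x_{ij}:=(u_i+v_j,\;b_i,\;b_j,\;u_1,\dots,u_1).$$
Since $\sum_ib_i=0$, we have $\sum_{i,j}\sigma(x_{ij})=0$.

Consider the $(h-1)^2$ signatures with $i,j<h$. They remain linearly independent when any one factor is omitted. If the second and third factors remain, this follows from the independence of the $b_i\otimes b_j$. If the second factor is omitted, project the first onto the span of the $u_i$. If the third is omitted, project the first onto the span of the $v_j$.

Let $W$ be the span of all tensors obtained from these signatures by replacing one factor with a vector in $V$. Different choices of the factor give independent subspaces, so
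$$\omega:=\dim W=d(n-2h)(h-1)^2 .$$

Apply Lemma 5.1 over the algebraic closure of $\mathbb K$. It shows that a certain $n^d\times n^d$ minor is a non-zero polynomial in the entries of $g_1,\dots,g_N$. This polynomial has coefficients in the prime field and degree at most $dn^d$. If $|\mathbb K|>dn^d$, there are therefore $d$-tuples of matrices $g_1,\dots,g_N$ over $\mathbb K$ for which the spaces $g_sW$ span all tensors. We do not need the matrices to be invertible.

Let $t:=h^2N$. Let $F$ be the polynomial map that sends a list of $t$ points to the sum of their signatures, and let $X_0$ be the list of all the points $g_sx_{ij}$. Then $F(X_0)=0$. The differential of $F$ at $X_0$ is surjective, since its image contains every $g_sW$. Moreover,
$$t\;\le\;\frac{h^2n^d}{d(n-2h)(h-1)^2}+dnh^4\;=\;\big(1+O(n^{-1/5})\big)\frac{n^{d-1}}d .$$

Given a tensor $\Gamma$, consider the variety
$$Y:=\{(X,\lambda):F(X)=\lambda\Gamma\}.$$
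It suffices to find a $\mathbb K$-point of $Y$ with $\lambda\ne0$, since we may absorb $\lambda^{-1}$ into the first factors. By surjectivity of the differential, $Y$ is smooth at $(X_0,0)$, and has a tangent vector there with non-zero $\lambda$-coordinate. Over $\mathbb R$, the implicit function theorem gives the desired point.

For the other fields, let $Y_0$ be the unique geometric component through the smooth point $(X_0,0)$. The function $\lambda$ is not identically zero on $Y_0$. This settles the algebraically closed case.

If $\mathbb K$ is finite of size $Q$, then $Y_0$ is defined over $\mathbb K$, by uniqueness. Its degree is bounded in terms of $n$ and $d$, by the Bézout inequality. Let $e$ be its dimension. By the Lang–Weil estimates [19], $Y_0$ has $Q^e+O(Q^{e-1/2})$ rational points, and its proper subvariety $\lambda=0$ has $O(Q^{e-1})$. The constants depend only on $n$ and $d$. So the desired point exists when $Q$ is large enough. ∎

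## A Approximate subspace states

**Proof of Lemma 3.3:** For a subspace $V$, let $\mathsf X_V$ be the average of the translations by elements of $V$. This is the projection onto the Fourier basis vectors indexed by $V^\perp$. Let $\mathsf Z_V$ be the projection onto the standard basis vectors indexed by $V$. Let $\hat p$ be the distribution obtained by measuring $|p\rangle$ in the Fourier basis.

For uniform $\lambda$, the vector $\lambda v$ is uniform in $[v]$. So for independent $v\sim p$ and $a\sim\hat p$,
$$1-\delta\;=\;\mathbb E_v\langle p|\mathsf X_{[v]}|p\rangle\;=\;\Pr\big[[a]\perp[v]\big]\;=\;\mathbb E_a\langle p|\mathsf Z_{[a]^\perp}|p\rangle .$$
Let $S$ be the set of $v$ with $\langle p|\mathsf X_{[v]}|p\rangle\ge0.9$, and let $S'$ be the set of $a$ with $\langle p|\mathsf Z_{[a]^\perp}|p\rangle\ge0.9$. By the Markov inequality, both $p(S)$ and $\hat p(S')$ are at least $1-10\delta$.

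Suppose $[a]\not\perp[v]$. Then $[a]^\perp$ contains at most half of each coset of $[v]$, so $\mathsf X_{[v]}\mathsf Z_{[a]^\perp}$ has operator norm at most $2^{-1/2}$. The sum of the two projections then has norm at most $1+2^{-1/2}<1.8$. Thus $[a]\perp[v]$ whenever $v\in S$ and $a\in S'$.

Put $V:=\sum_{v\in S}[v]$. This subspace is split, with $S\subseteq V$ and $S'\subseteq V^\perp$. Both $\mathsf Z_V$ and $\mathsf X_V$ therefore have expectation at least $1-10\delta$ in the state $|p\rangle$. They commute, and their product is $|V\rangle\langle V|$. Hence $\langle p|V\rangle\ge\langle p|V\rangle^2\ge1-20\delta$, which gives the claim. ∎

## B Translates of a subspace

**Proof of Lemma 5.1:** Put $G:=\mathrm{GL}_n(\mathbb K)^d$. This is an irreducible variety, and the orbit of any non-zero tensor spans all tensors. For $g\in G^i$, write $W(g):=g_1W+\dots+g_iW$. Its dimension attains its maximum $s_i$ on a dense open set. So on a dense open set $O_i\subseteq G^i$, we have
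$$\dim\big(W\cap W(g)\big)\;=\;a_i\;:=\;\omega+s_i-s_{i+1}.$$
The sequence $(a_i)$ is non-decreasing, with $a_0=0$ and $a_i\le\omega$.

We claim that $a_i=a_{i+1}>0$ implies $s_i=n^d$. Consider the dense open set of tuples in $G^{2i}$ in which every window of $i$ consecutive entries lies in $O_i$, and every window of $i+1$ entries lies in $O_{i+1}$. For such a tuple, two adjacent windows of length $i$ give the same intersection with $W$. Indeed, both intersections lie in the one given by the union of the windows, and all three have the same dimension. Hence the two halves of the tuple give the same intersection with $W$.

Fix the first half of one such tuple, and a non-zero tensor $\Gamma$ in its intersection with $W$. Then $\Gamma\in W(g)$ for all $g$ in a dense open set $O\subseteq G^i$. Fix $g\in O$. For $g_0$ in a dense open subset of $G$, we have $g_0^{-1}g\in O$, and so $g_0\Gamma\in W(g)$. This closed condition then holds for all $g_0\in G$. So $W(g)$ contains all tensors, which proves the claim.

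Let $i_0$ be the first index with $a_{i_0}>0$. Then $i_0\omega=s_{i_0}\le n^d$. By the claim, $a_i$ increases strictly from $i_0$ onwards as long as $s_i<n^d$. Since $a_i\le\omega$, we get $s_{i_0+\omega}=n^d$. ∎
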